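# A short proof of the global optimality conditions for deep linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yun, Sra and Jadbabaie showed that a rank condition, together with a subspace condition when the network has a bottleneck, decides whether a critical point of a deep linear network is a global minimum or a saddle point. Their proof relies on Kawaguchi's theorem on the absence of poor local minima. We give a short, self-contained proof of their result. The hard case, a rank-deficient product of weights, is settled for all architectures by one explicit straight line. Along this line the risk is constant, while one partial derivative is a polynomial with nonzero leading coefficient. The rest of the proof needs only the singular value decomposition. The same argument yields an optimality test for arbitrary data.

## 1 Introduction

A deep linear network computes a product of matrices. Its squared error risk is nonconvex, yet all its local minima are global. Baldi & Hornik (1989) proved this for one hidden layer, and Kawaguchi (2016) for any depth. Yun et al. (2018) turned this fact into a checkable test that separates global minima from saddle points. They compute which critical points are optimal and quote earlier work to conclude that the others are not local minima. Most of the difficulty lies in the quoted step. When the product of the weights is rank-deficient, the Hessian may vanish, so second-order conditions do not suffice.

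Several papers have simplified that step. Lu & Kawaguchi (2017) restore full rank layer by layer and then apply perturbation theory for singular subspaces. Zhou & Liang (2018) derive analytical forms of the critical points, and Nouiehed & Razaviyayn (2018) use local openness of matrix multiplication. Recently, Lejay et al. (2026) gave a Hessian-free treatment through fixed-rank manifolds, orthogonal projectors and escape paths in three pieces.

The simplest arguments known to us, and the closest to ours, use rank-one perturbations that preserve the product. Laurent & von Brecht (2018) treat networks without a bottleneck in this way, removing layers from the stationarity equations one at a time; see also Yun et al. (2019) for this case. Zhang (2019) handles a bottleneck by applying their theorem to each half of the network, running a further inductive perturbation, and reducing to the two-layer theorem, which is quoted. Trager et al. (2020) show that a rank-deficient suboptimal critical point has noncritical neighbors with the same product. They too begin without a bottleneck and then split the network. They treat the remaining critical points through the geometry of determinantal varieties.

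### 1.1 Our contributions

- We prove the two main theorems of Yun et al. (2018) in full, including the exclusion of local maxima. No earlier result on loss surfaces is used, not even for two layers.

- The main simplification is the proof of Proposition 3.3. We single out a layer that has suitable null vectors on *both* sides, and we *chain* these vectors into one perturbation. A single coefficient of a polynomial then replaces the inductive arguments of Laurent & von Brecht and of Zhang. The network is never split, and a bottleneck needs no separate treatment.

- With a few more lines, we obtain a test that needs no assumption on the data (Theorem 4.1).

## 2 Global optimality conditions for deep linear networks

This section fixes the setting and states the theorems to be proved.

### 2.1 Problem formulation and notation

Let $X\in\mathbb R^{d_x\times m}$ and $Y\in\mathbb R^{d_y\times m}$ hold the inputs and the outputs. A network with $H\ge1$ hidden layers has $n=H+1$ weight matrices $W_i\in\mathbb R^{d_i\times d_{i-1}}$, where $d_0=d_x$ and $d_n=d_y$. The risk of $W=(W_1,\dots,W_n)$ is

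$$
L(W)=\tfrac12\|W_n\cdots W_1X-Y\|_F^2 .
$$

Local extrema need not be strict. A *saddle point* is a critical point that is neither a local minimum nor a local maximum.

**Notation.** Write $W_{i:j}=W_i\cdots W_j$, with empty products equal to the identity. Let $k=\min_{0\le i\le n}d_i$, and fix any $p$ with $d_p=k$. With $X^+$ the pseudoinverse of $X$, put

$$
M=W_{n:1}X,\qquad Z=YX^+X,\qquad E=(M-Y)X^T .
$$

Thus $M$ is the output of the network, and $Z$ is obtained by projecting the rows of $Y$ orthogonally onto $\operatorname{row}(X)$. Let $r=\operatorname{rank}Z$, and let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $Z$. Set $\sigma_i=0$ for $i>r$.

**Assumptions.** In Theorems 2.1 and 2.2, the matrices $XX^T$ and $YX^T$ have full rank, and $\sigma_1,\dots,\sigma_r$ are distinct. Yun et al. (2018) assume all of this. It follows that $Z=YX^T(XX^T)^{-1}X$ and

$$
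\operatorname{rank}M=\operatorname{rank}W_{n:1}\le k\le\min\{d_x,d_y\}=r. \tag{1}
$$

Let $\hat U$ consist of the left singular vectors of $Z$ for $\sigma_1,\dots,\sigma_k$. The lemmas and propositions below do not use these assumptions.

### 2.2 Necessary and sufficient conditions for global optimality

**Theorem 2.1** (Yun et al., 2018). *Suppose $k=\min\{d_x,d_y\}$. A critical point $W$ of $L$ is a global minimum if $\operatorname{rank}W_{n:1}=k$, and is a saddle point otherwise.*

**Theorem 2.2** (Yun et al., 2018). *Suppose $k<\min\{d_x,d_y\}$. A critical point $W$ of $L$ is a global minimum if*

$$
\operatorname{rank}W_{n:1}=k\quad\text{and}\quad\operatorname{col}(W_{n:p+1})=\operatorname{col}(\hat U),
$$

*and is a saddle point otherwise.*

## 3 Analysis of deep linear networks

We first show that the output at a critical point is a sum of terms from a singular value decomposition (SVD) of $Z$. Such a sum can be suboptimal because it has too few terms or because it has the wrong ones. Each of these failures is handled by one perturbation.

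### 3.1 A lower bound from the relaxed problem

The rows of $M-Z$ lie in $\operatorname{row}(X)$, and those of $Z-Y$ are orthogonal to it. Hence

$$
L(W)=\tfrac12\|M-Z\|_F^2+\tfrac12\|Z-Y\|_F^2,\qquad E=(M-Z)X^T, \tag{2}
$$

and $E=0$ exactly when $M=Z$. Every output has rank at most $k$, so the following classical inequality bounds $L$ from below.

**Lemma 3.1** (Eckart & Young, 1936). *If $\operatorname{rank}A\le k$, then $\|A-Z\|_F^2\ge\sum_{i>k}\sigma_i^2$.*

*Proof.* Take an SVD $Z=\sum_{i\le r}\sigma_iu_iv_i^T$, and let $Q$ be the orthogonal projector onto $\operatorname{col}(A)$. Then

$$
\|A-Z\|_F^2\ge\|(I-Q)Z\|_F^2=\sum_{i\le r}\sigma_i^2-\sum_{i\le r}\sigma_i^2\|Qu_i\|^2 .
$$

The weights $\|Qu_i\|^2$ lie in $[0,1]$ and add up to at most $\operatorname{tr}Q\le k$. So the last sum is at most $\sum_{i\le k}\sigma_i^2$. ∎

### 3.2 Partial derivatives and critical points

The chain rule gives

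$$
\frac{\partial L}{\partial W_j}=W_{n:j+1}^T\,E\,W_{j-1:1}^T,\qquad j=1,\dots,n. \tag{3}
$$

**Lemma 3.2.** *At a critical point there are an SVD $Z=\sum_{i\le r}\sigma_iu_iv_i^T$ and a set $S\subseteq\{1,\dots,r\}$ such that $M=\sum_{i\in S}\sigma_iu_iv_i^T$. In particular, $|S|=\operatorname{rank}M$.*

*Proof.* By (2) and (3),

$$
0=\frac{\partial L}{\partial W_n}W_n^T=(M-Z)M^T,\qquad
0=(W_1X)^T\frac{\partial L}{\partial W_1}=M^T(M-Z)X^T .
$$

The rows of $M^T(M-Z)$ lie in $\operatorname{row}(X)$, so the second equation gives $M^T(M-Z)=0$. Thus $M$ and $Z-M$ have orthogonal row spaces and orthogonal column spaces. Adding their compact SVDs and sorting the terms gives an SVD of $Z$. ∎

### 3.3 Proof of Theorem 2.1

The next proposition is the key step for both theorems.

**Proposition 3.3.** *If $\operatorname{rank}W_{n:1}<k$ and $E\ne0$, then $W$ is neither a local minimum nor a local maximum of $L$.*

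*Proof.* Let $j\in\{1,\dots,n\}$ be the largest index with $\operatorname{rank}W_{n:j}<k$. For each $0<i<n$ there is a unit vector $x_i\in\mathbb R^{d_i}$ with

$$
W_{n:i+1}\,x_i=0\quad\text{if } i<j,\qquad\qquad x_i^T\,W_{i:j}=0\quad\text{if } i\ge j. \tag{4}
$$

Indeed, if $i<j$, then $\operatorname{rank}W_{n:i+1}\le\operatorname{rank}W_{n:j}<k\le d_i$. If $i\ge j$, then $W_{i:j}$ is not onto. Otherwise $W_{n:i+1}$ would have the same rank as $W_{n:i+1}W_{i:j}=W_{n:j}$, contradicting the maximality of $j$.

Since $E\neq0$, we can also pick $x_0$ and $x_n$ with $x_n^TEx_0\ne0$. Consider the line $V=V(t)$ through $W$ given by

$$
V_j=W_j,\qquad V_i=W_i+t\,x_ix_{i-1}^T\quad(i\ne j).
$$

By (4), we have $V_iW_{i-1:j}=W_{i:j}$ for $i>j$, and $W_{n:i+1}V_i=W_{n:i}$ for $i<j$. Start from $V_j$, multiply on the left by $V_{j+1},\dots,V_n$, and then on the right by $V_{j-1},\dots,V_1$. The result is $V_{n:1}=W_{n:1}$. So $L$ and $E$ are constant along the line.

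By (3),

$$
q(t):=x_j^T\,\frac{\partial L}{\partial W_j}(V)\,x_{j-1}=(V_{n:j+1}x_j)^T\,E\,(V_{j-1:1}^Tx_{j-1}).
$$

This is a polynomial in $t$. Because $x_i^Tx_i=1$ for $0<i<n$, the two vectors in parentheses have leading terms $t^{n-j}x_n$ and $t^{j-1}x_0$. The coefficient of $t^{n-1}$ in $q$ is therefore $x_n^TEx_0\ne0$, and $V(t)$ is critical for only finitely many $t$.

If $W$ were a local extremum, every sufficiently close point with the same risk would be one too. Then $V(t)$ would be critical for all small $t$, a contradiction. ∎

Now let $W$ be a critical point. If $\operatorname{rank}W_{n:1}<k$, then $M\ne Z$ by (1). Hence $E\ne0$, and $W$ is a saddle point by Proposition 3.3. This conclusion holds in the setting of either theorem.

In Theorem 2.1 we have $k=r$. If $\operatorname{rank}W_{n:1}=k$, then $|S|=r$ in Lemma 3.2. So $M=Z$, and $W$ is a global minimum by (2). This proves Theorem 2.1. ∎

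### 3.4 Proof of Theorem 2.2

It remains to handle critical points that keep a small singular value and omit a larger one.

**Proposition 3.4.** *In the setting of Lemma 3.2, suppose that $\sigma_a<\sigma_b$ for some $a\in S$ and $b\notin S$. Then $W$ is a saddle point.*

*Proof.* Replace $W_n$ by $(I+s\,u_bu_a^T)W_n$, and $W_1$ by $W_1(I+t\,Xv_av_b^TX^+)$. Since $v_b\in\operatorname{row}(X)$, we have $v_b^TX^+X=v_b^T$. The output becomes

$$
(I+s\,u_bu_a^T)\,M\,(I+t\,v_av_b^T)=M+\sigma_a\left(s\,u_bv_a^T+t\,u_av_b^T+st\,u_bv_b^T\right).
$$

The matrices $u_bv_a^T$, $u_av_b^T$, $u_bv_b^T$ are orthonormal in the Frobenius inner product. Their inner products with $Z-M$ are $0$, $0$, $\sigma_b$. By (2), the risk changes by exactly

$$
\tfrac12\sigma_a^2\,(s^2+t^2+s^2t^2)-\sigma_a\sigma_b\,st .
$$

For small $t\ne0$, this is positive when $s=0$ and negative when $s=t$. ∎

Let $W$ be a critical point. By Section 3.3 we may assume that $\operatorname{rank}W_{n:1}=k$, so $|S|=k$. The matrix $W_{n:p+1}$ has $k$ columns and is a left factor of $M$. Therefore

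$$
\operatorname{col}(W_{n:p+1})=\operatorname{col}(M)=\operatorname{span}\{u_i:i\in S\}.
$$

The singular values are distinct, so each $u_i$ is unique up to sign. This space thus equals $\operatorname{col}(\hat U)$ exactly when $S=\{1,\dots,k\}$.

If $S=\{1,\dots,k\}$, then $M$ attains the bound of Lemma 3.1, and $W$ is a global minimum. Otherwise there are $b\le k<a$ with $a\in S$ and $b\notin S$, and Proposition 3.4 shows that $W$ is a saddle point. This proves Theorem 2.2. ∎

**Remarks.** The statement of Proposition 3.3 is known (Zhang, 2019, Lemma 1; Trager et al., 2020, Proposition 9), and so are several ingredients of its proof.

- Choosing a layer where a rank drops, and perturbing along null vectors on one side of it, come from Laurent & von Brecht (2018).
- Passing to a nearby extremum of equal risk already occurs in Kawaguchi (2016). Trager et al. (2020, Lemma 2) note that it also excludes maxima.
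- Lu & Kawaguchi (2017) use a determinant, viewed as a polynomial on a line, to give a single layer full rank.

To our knowledge, the two-sided choice (4) and the chained line, whose leading coefficient exposes $E$, are new. Lemma 3.2 and Proposition 3.4 are direct versions of the classical description of critical points and the classical exchange of singular directions (Baldi & Hornik, 1989; Lu & Kawaguchi, 2017; Trager et al., 2020). We carry them out on the first and last layers, so no reduction to a shallow model is needed.

## 4 Extension to arbitrary data and other losses

We now drop the assumptions of Section 2.1. The absence of poor local minima is known in this generality (Zhang, 2019, Corollary 1). The arguments above recover it, together with a test. Write $\sigma_i(A)$ for the $i$th largest singular value of $A$, taken to be zero when $i>\operatorname{rank}A$.

**Theorem 4.1.** *Let $X$, $Y$ and the widths be arbitrary. A critical point of $L$ is a global minimum if $\sigma_1(Z-M)\le\sigma_k(M)$, and is a saddle point otherwise.*

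*Proof.* Take $S$ from Lemma 3.2, so that $|S|\le k$. Suppose the inequality holds. Then either $M=Z$, or $|S|=k$ and no singular value outside $S$ exceeds one inside. In both cases $W$ is a global minimum by (2) and Lemma 3.1.

Suppose the inequality fails, so that $E\ne0$. If $|S|=k$, apply Proposition 3.4. If $|S|<k$, put $D=W_1XX^+-W_1$. Since $DX=0$, the function $L$ is invariant under translation of its first argument by $D$. The translated point has the same $E$, and its product $MX^+$ has rank less than $k$. By Proposition 3.3 it is not a local extremum, so neither is $W$. ∎

**Discussion.** The proof of Proposition 3.3 uses only formula (3) and the fact that $L$ and $E$ depend on the weights through their product. It therefore holds unchanged for $L(W)=f(W_{n:1})$, with $f$ any differentiable function and $E=\nabla f(W_{n:1})$. The squared error is needed only in the steps involving singular values. Some restriction on the loss is unavoidable there, since networks with a bottleneck can have poor local minima for other smooth convex losses (Trager et al., 2020).
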